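# On the Limits of Kernel Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-target alignment suggests learning in two stages: adapt the kernel to the labels, then classify by a closed formula such as the Parzen window or ridge regression. We determine how much information the first stage has to extract. For problems with margin $\gamma$ the answer is $\gamma^{-2\pm o(1)}$ bits, as much as it takes to write down a trained classifier, and the transition is all or nothing. Above this budget, maximising the alignment and applying the Parzen window learns every such problem. Below it, we exhibit a noise-free problem on which every kernel available to the first stage has error close to $1/2$. This holds with unlimited unlabelled data, with superpolynomially many labels, and when an oracle chooses the kernel. A support vector machine learns the same problem efficiently with one fixed kernel. The proof rests on a concentration theorem: any rule that is linear in the labels beats chance on only an exponentially small fraction of the targets.

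**Keywords:** Kernels, alignment, model selection, transduction, lower bounds

## 1 Introduction

Cristianini, Shawe-Taylor, Elisseeff and Kandola [8] showed that a kernel which is well aligned with the target needs no training algorithm, since the Parzen window already classifies well. They proposed to obtain such a kernel by selecting, combining and reweighting given ones. Cortes, Mohri and Rostamizadeh [7] developed this into a general two-stage method, with ridge regression as one choice for the second stage.

How much of the work of training can be moved into the choice of the kernel? In a trivial sense all of it can, because we may train a classifier $g$ and call $g(x)g(z)$ the learned kernel. The approach is attractive because one hopes for much less. A few bandwidths, mixing weights or eigenvalues should make the kernel fit, and the closed formula should supply the many remaining degrees of freedom.

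We show that in general there is no such middle ground. Write $d=\gamma^{-2}$. We construct a problem with margin $\gamma$ on which any family of $2^{d^{0.99}}$ kernels fails completely. The best member, used in a Parzen window or in ridge regression, has test error above $49\%$ after $\exp((\ln d)^{1.8})$ labels. On the other hand, about $d\log d$ bits of kernel choice always suffice. Unless the first stage is large enough to encode the classifier, it does not help at all.

The theory of learned kernels mostly bounds the statistical price of a large family [7, 23], whereas we ask how large the family must be. Balcan, Blum and Srebro [1] turn a large margin kernel into a good vote, using weights that depend on the target. Our result says that this dependence cannot be compressed. The lower bounds for kernel methods in [3, 17] show that no good embedding exists, so they cannot apply to a problem that has a large margin. Classical bounds for linear estimators [13] concern squared error, and a poor regression estimate may still have the right sign. Dagan and Feldman [9] prove that large margin learning needs interaction, but their learner does not know the input distribution. Diakonikolas, Kane, Liu and Pittas [11] treat thresholded statistics that are low degree polynomials in the inputs, while our weights are arbitrary functions of the inputs. We know of no earlier result that separates the support vector machine, in classification error, from closed formulas with an arbitrary learned kernel.

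We first define linear rules and the hard problem (Section 2). We then show that a linear rule cannot resolve the target near a test point (Section 3), prove the concentration theorem (Section 4), and deduce the lower bound (Section 5). The matching upper bound and the consequences for kernel learning come last (Section 6).

## 2 Linear Rules

Let $x_1,\dots,x_m$ be the training inputs and $y_i=y(x_i)\in\{-1,+1\}$ their labels. We set $\mathrm{sign}(0)=1$ and write $v'$ for the transpose of $v$.

**Definition 1 Linear rule** *Given the training inputs, a linear rule is a choice of real functions $W_0,\dots,W_m$ on the input space. It predicts*

$$x\mapsto \mathrm{sign}\Big(W_0(x)+\sum_{i=1}^m W_i(x)\,y_i\Big).$$

*Its error, $\mathrm{err}$, is the probability that the prediction at a random $x$ differs from $y(x)$.*

The weights may have any size and any sign. They may depend on all training inputs, on the input distribution and on the class of targets. The Parzen window has $W_i(x)=k(x,x_i)$. Kernel ridge regression, Gaussian process regression, nearest neighbour voting and label propagation are also linear rules. A two-stage method whose first stage outputs $B$ bits selects one of at most $2^B$ linear rules.

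We now describe the problem. For a large integer $n$ put

$$\lambda=\lceil\ln n\rceil,\qquad \ell=\lceil\sqrt n\,\rceil,\qquad q=3\lambda^8\ell .$$

Tile the integers by intervals of $\ell$ consecutive points, and call those that meet $[-n,n]$ *segments*. The *core* is the set $\{t:|t|\le\lambda^8\ell\}$.

**Definition 2 The random target** *A layout consists of a direction $w$ and a partition of the segments into cells. The coordinates of $w\in\{-1,0,1\}^n$ take these values with probabilities $\frac14,\frac12,\frac14$. A segment that meets the core is divided into single points. Every other segment is cut after its $j$-th point, with $j$ uniform in $\{1,\dots,\ell\}$.*

*The input space is $\{1,\dots,M\}\times\{0,1\}^n$ with the uniform distribution. Each component $a\le M$ receives a layout with direction $w_a$, and each cell $c$ of each component receives a uniform sign $\sigma_c$. All these choices are independent. The label $y(a,u)$ is the sign of the cell of component $a$ that contains $\langle w_a,u\rangle$.*

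A layout has at most $q$ cells. Targets that oscillate along a hidden direction are familiar from [10, 12]. Here the cells outside the core carry almost no probability, but they are essential: they penalise any rule that tries to sharpen its resolution in the core by using very large weights.

**Lemma 3** *There is a kernel $k_0$ with $k_0(x,x)=1$ and at most $Mn^{4q}$ features, under which every target of Definition 2 has margin at least $(Mn^{4q})^{-1/2}$ on the whole input space.*

**Proof**: Put $\bar u=(u,1)$. Let $k_0((a,u),(\tilde a,\tilde u))$ be $0$ if $a\ne\tilde a$, and otherwise the $q$-th power of the cosine of the angle between $(u,1)$ and $(\tilde u,1)$. On one component the target is the sign of $\pm\prod_j(2\langle w,u\rangle-b_j)$, with at most $q$ factors and odd integers $|b_j|\le 2n$. This product has absolute value at least $1$. Each factor is a linear form in $\bar u$ of norm at most $3n$. After padding with constant factors, the product is the inner product of $\bar u^{\otimes q}$ with a tensor of norm at most $(3n)^q$. Concatenating the $M$ tensors gives an inverse squared margin of at most $M(9n^2(n+1))^q\le Mn^{4q}$. The number of features is at most $M(n+1)^q$. □

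From now on we assume

$$m\le\exp(n/\lambda^7).\tag{1}$$

Call a list $u_0,\dots,u_m\in\{0,1\}^n$ *generic* if, for every index $i$ and every set of at most three other indices, at least $n/32$ coordinates equal $1$ in $u_i$ and $0$ in those others. Call the training inputs $x_i=(a_i,u_i)$ *regular* if $u_0,u_1,\dots,u_m$ is generic for all but a fraction $1/n$ of the points $u_0$. By the Chernoff bound a random list fails to be generic with probability $O(m^4e^{-n/128})$. By Markov's inequality, random training inputs are therefore regular with probability $1-o(1)$.

## 3 Resolution

This section concerns a single component. We show that a linear rule cannot give special weight to the cell of the test point. The next section needs this for vector valued weights.

Fix a generic list $u_0,\dots,u_m$ and vectors $W_1,\dots,W_m$ in a Euclidean space of any dimension. Draw a layout, and put

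$$s_i=\langle w,u_i\rangle,\qquad T(c)=\sum_{i\ge1:\ s_i\in c}W_i .$$

The cell $c_0$ containing $s_0$ is the *test cell*, and $\tau=\|T(c_0)\|$.

We use the following classical inequality. It extends to vector valued functions by taking inner products with unit vectors.

**Theorem 4** *(Bernstein, see [5]) If $f(t)=\int_{-\alpha}^{\alpha}e^{\mathrm i\omega t}\,d\nu(\omega)$ for a finite complex measure $\nu$, then $\sup_{\mathbb R}|f^{(j)}|\le\alpha^j\sup_{\mathbb R}|f|$ for all $j\ge1$.*

**Lemma 5** *For every integer $L\ge1$ and every $\epsilon>0$ there is $n_0(L,\epsilon)$ with the following property. If $n\ge n_0$, then with probability at least $1-\epsilon$ over the layout,*

$$\sum_{c\notin E}\|T(c)\|^2\ \ge\ L\tau^2\quad\text{for every set $E$ of at most $L$ cells.}$$

The proof sets aside the largest weights, as in [22], and splits the rest into a smooth part and a noise part. Step 4 is an uncertainty principle of the kind in [14].

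**Proof**: All $O(\cdot)$ and $o(\cdot)$ terms depend only on $L$ and $\epsilon$. For a function $f$ on the integers, $\|f\|_I$ is its $\ell_2$ norm on the set $I$.

*Step 1: decomposition.* Call the $L+1$ indices with the largest $\|W_i\|$ heavy, and the other indices $i\geq1$ light. If there are no light indices, then $\tau=0$ on the event (a) below, so we assume there are some. Let $\beta$ be the smallest heavy norm, and put

$$b^2=\sum_{i\text{ light}}\|W_i\|^2,\qquad T_*(t)=\sum_{i\text{ light},\ s_i=t}W_i .$$

Let $\alpha=\lambda^{-3}$ and $D(t)=\sin(\alpha t)/(\pi t)$, and let $\mathbf 1_0$ be the unit mass at $0$. On the integers, $h=\mathbf 1_0-D$ has as its Fourier transform the indicator of $\alpha<|\omega|\le\pi$. We have $T_*=\Phi+\Psi$, where

$$\Phi(t)=\sum_{i\text{ light}}W_i\,D(t-s_i),\qquad \Psi(t)=\sum_{i\text{ light}}W_i\,h(t-s_i).$$

We also need a filter of finite length. With $\mu=\lambda^6$ and $p=\lambda\ell$, define $F$ and $G$ by

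$$\hat F(\omega)=\big(1-\cos^{2\mu}(\omega/2)\big)^p,\qquad G=\mathbf 1_0-F .$$

Both are supported in $[-\mu p,\mu p]$, and their transforms take values in $[0,1]$. Since $\hat G(\omega)\le pe^{-\mu\omega^2/4}=o(1)$ for $1/\lambda\le|\omega|\le\pi$, we have $\|G\|_{\mathbb Z}^2\le G(0)=o(1)$.

Put $I_j=\{t:|t|\le\lambda\ell+j\mu p\}$. For large $n$, the interval $I_{2L+3}$ lies in the core.

*Step 2: the noise part.* Take an index $i$ and at most three others. Condition on $w$ outside the coordinates that genericity reserves for $i$. The other values $s_j$ are then fixed, while $s_i$ is a constant plus at least $n/32$ independent steps with characteristic function $\cos^2(\omega/2)$. This has two consequences.

- The conditional probability of any value of $s_i$ is $O(n^{-1/2})$.
- If $|\hat f|\le1$ and $\hat f$ vanishes on $[-\alpha,\alpha]$, then for every $t$ the conditional mean of $f(t-s_i)$ has absolute value at most $\epsilon_0=\exp(-n/(128\lambda^6))$.

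By (1), $(mn)^3\epsilon_0\to0$. Hence in the expansions below, the terms in which some light index occurs exactly once are negligible: their total is $o(b^2/\sqrt n)$ in second moments and $o(b^4/\sqrt n)$ in fourth moments. For the remaining terms we use $h*h=h$ and $\|h\|_{\mathbb Z}\le1$, and obtain

$$\mathbb E\|\Psi\|_{\mathbb Z}^2\le2b^2,\qquad \mathbb E\sum_{t\in I_1}\|\Psi(t)\|^4\le\beta^2b^2+O(b^4/\sqrt n),$$

$$\mathbb E\|\Psi(s_i)\|^2=O(b^2/\sqrt n)\quad\text{for $i=0$ and for heavy $i$}.$$

In the fourth moment, $\beta^2b^2$ bounds the terms with four equal indices, and the terms with two distinct pairs give $O(b^4/\sqrt n)$.

Next let $g=F*h$, so that $g(0)\ge1-\alpha-G(0)=1-o(1)$. We have

$$\|F*\Psi\|_{I_0}^2=\sum_{i,j\text{ light}}\langle W_i,W_j\rangle\,\kappa(s_i,s_j),\qquad \kappa(s,\tilde s)=\sum_{t\in I_0}g(t-s)g(t-\tilde s).$$

Each $s_i$ lies in $I_0$ with probability at least $1-\lambda^{-2}$, and then $\kappa(s_i,s_i)\ge g(0)^2$. So the diagonal terms sum to at least $(1-o(1))b^2$ with probability $1-o(1)$. Convolution with $g$ is a contraction, so $\sum_s\kappa(s,\tilde s)^2\le1$, and $\mathbb E\kappa(s_i,s_j)^2=O(n^{-1/2})$ for $i\ne j$. The off-diagonal sum therefore has second moment $O(b^4/\sqrt n)$.

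By Markov's inequality, the following all hold with probability at least $1-\epsilon/2$.

- (a) The value $s_0$ and the heavy values $s_i$ are distinct and lie in $I_0$.
- (b) $\|\Psi\|_{\mathbb Z}=O(b)$, and $\|\Psi(s_i)\|=o(b)$ for $i=0$ and for heavy $i$.
- (c) $\max_{I_1}\|\Psi\|\le O(\sqrt{\beta b})+o(b)$.
- (d) $\|F*\Psi\|_{I_0}\ge b/2$.

Let $Z=\sup_{\mathbb R}\|\Phi\|$. By Theorem 4 some integer $t^\circ$ has $\|\Phi(t^\circ)\|\ge Z/2$. If $|t^\circ|\le n$, choose $\lambda$ consecutive segments, one of which contains $t^\circ$. This choice depends on $w$ but not on the cuts.

For a segment $\{t_1+1,\dots,t_1+\ell\}$ put $\Theta(j)=\sum_{i=1}^jT_*(t_1+i)$. Call the segment *usable* if it meets the core, or if its cut $j$ satisfies $\|\Theta(i)\|\le\|\Theta(j)\|$ for at least $\nu=\lceil\ell/2\rceil$ values $i\in\{1,\dots,\ell\}$. Given $w$, the segments are usable independently, each with probability at least $1/2$. So with probability $1-o(1)$ we also have:

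- (e) If $|t^\circ|\le n$, more than $2L+1$ of the chosen segments are usable.

The rest of the proof is deterministic. Assume (a)–(e), fix $E$, and put $N^2=\sum_{c\notin E}\|T(c)\|^2$. Let $E_+$ be $E$ together with the cells of the heavy indices, so that $|E_+|\le2L+1$.

*Step 3: the smooth part is nowhere enormous.* We claim that

$$Z\le(17\lambda)^{\ell}\,(N+\|\Psi\|_{\mathbb Z}).\tag{2}$$

If $|t^\circ|>n$, then $\Phi(t^\circ)=-\Psi(t^\circ)$ and the claim is clear. Otherwise some chosen usable segment contains no cell of $E_+$. There $\|\Theta(j)\|\le\sqrt\ell N$ for at least $\nu$ values of $j$. At these values the partial sums of $\Phi$ have norm at most $\sqrt\ell(N+\|\Psi\|_{\mathbb Z})$.

Let $P$ be the Taylor polynomial of $\Phi$ at $t^\circ$ of degree $\nu-2$. Since $\nu-1\ge\ell/3$, Theorem 4 gives, on all the chosen segments,

$$\|\Phi-P\|\le Z\frac{(\alpha\lambda\ell)^{\nu-1}}{(\nu-1)!}\le Z\,(9/\lambda^2)^{\nu-1}.$$

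The partial sums of $P$ over our segment are the values of a polynomial of degree at most $\nu-1$. Its difference between $t^\circ-t_1$ and $t^\circ-t_1-1$ is $P(t^\circ)=\Phi(t^\circ)$. Lagrange interpolation from $\nu$ distinct integers, to a point within $\lambda\ell$ of them all, magnifies norms by at most

$$\sum_{i=1}^{\nu}\frac{(\lambda\ell)^{\nu-1}}{(i-1)!\,(\nu-i)!}=\frac{(2\lambda\ell)^{\nu-1}}{(\nu-1)!}\le(17\lambda)^{\nu-1}.$$

Therefore

$$Z/2\le2(17\lambda)^{\nu-1}\sqrt\ell\,(N+\|\Psi\|_{\mathbb Z})+2\ell\,(153/\lambda)^{\nu-1}Z .$$

The last term is $o(Z)$, which proves (2).

Now write $1-\cos^{2\mu}(\omega/2)=\sin^2(\omega/2)\sum_{j<\mu}\cos^{2j}(\omega/2)$. The first factor is, up to sign, a quarter of a second difference. The second is a sum of $\mu$ averaging operators. Theorem 4, (2) and (b) give

$$\sup\|F*\Phi\|\le(\mu\alpha^2/4)^pZ=4^{-\lambda\ell}Z\le e^{-\ell}(N+b).\tag{3}$$

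*Step 4: the smooth part is small near the centre.* Choose $1\le j\le2L+2$ such that $I_{j+1}\setminus I_j$ contains no cell of $E_+$. At core points outside $E_+$ we have $\Phi=T-\Psi$. From $\Phi=G*\Phi+F*\Phi$ and the Cauchy–Schwarz inequality,

$$\max_{I_j}\|\Phi\|\le\|G\|_{\mathbb Z}\Big(N+\|\Psi\|_{\mathbb Z}+\sqrt{2L+1}\,\max_{I_j}\|\Phi\|\Big)+e^{-\ell}(N+b).$$

Since $\|G\|_{\mathbb Z}=o(1)$, it follows that

$$\max_{I_1}\|\Phi\|=o(N+b).\tag{4}$$

*Step 5: conclusion.* By (a), (b) and (4), $\tau=\|T_*(s_0)\|=o(N+b)$. It remains to show that $b=O(N)$.

The cell of some heavy index $i$ is not in $E$, and its weight is $W_i+T_*(s_i)$. Hence $\beta\le N+o(N+b)$. Also $\|F*T_*\|_{I_0}\le\|T_*\|_{I_1}$. So (d), (3), (c) and (4) give

$$b/2\le\|T_*\|_{I_1}+o(N+b)\le N+O(\sqrt{\beta b})+o(N+b).$$

Since $O(\sqrt{\beta b})\le b/4+O(\beta)$, these two inequalities give $b=O(N)$. Thus $\tau=o(N)$, uniformly in $E$. □

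**Corollary 6** *Fix an integer $Q\ge1$ and $\epsilon>0$. Give each cell other than the test cell one of $Q$ colours, uniformly and independently. If $n\ge n_0(Q,\epsilon)$, then for any given colour, with probability at least $1-\epsilon$,*

$$\sum_{c\text{ of that colour}}\|T(c)\|^2\ge\tau^2 .$$

**Proof**: Apply Lemma 5 with $\epsilon/2$ and $L\ge8Q/\epsilon$. We may assume $\tau>0$. Let $Y=\sum_{c\ne c_0}\min(1,\|T(c)\|^2/\tau^2)$. If at least $L$ terms equal $1$, then $Y\ge L$. Otherwise let $E$ consist of those cells and $c_0$, and the lemma again gives $Y\ge L$. The share of one colour in $Y$ has mean $Y/Q$ and variance at most $Y/Q$. By Chebyshev's inequality it is below $1$ with probability at most $4Q/L\le\epsilon/2$. □

## 4 Concentration

To rule out a learned kernel we need much more than the failure of each fixed rule on average. Success must be so rare that exponentially many attempts do not produce it.

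This does not follow from the independence of the components, because a rule may use the labels of one component to predict another. For example, let $z_1,\dots,z_M$ be random signs with $M$ even, and guess $z_a$ by the sign of $-\sum_{\tilde a\ne a}z_{\tilde a}$. Each guess is a coin toss. Yet all $M$ guesses are right whenever $\sum_az_a=0$, which has probability of order $M^{-1/2}$. We must exclude every coordination of this kind.

Two known results are needed.

**Theorem 7** *(Sauer [21]) A set $\Pi\subseteq\{-1,+1\}^M$ shatters a set $H$ of coordinates if its restriction to $H$ contains all sign patterns. If $\Pi$ shatters no set of size $r$, then $|\Pi|\le\sum_{i<r}\binom Mi$.*

**Theorem 8** *(Brascamp–Lieb, in the geometric form of Ball [2]) Let $e_c$ be unit vectors and $p_c>0$, with $\sum_cp_ce_ce_c'=I$. Let $\theta$ be a standard Gaussian vector and $\chi$ a standard Gaussian number. Then for non-negative measurable functions $f_c$,*

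$$\mathbb E\prod_cf_c(\langle\theta,e_c\rangle)^{p_c}\le\prod_c\big(\mathbb Ef_c(\chi)\big)^{p_c}.$$

This is Ball's inequality applied to the products of the $f_c$ with the Gaussian density.

**Theorem 9** *For every $0<\delta<1/2$ there is $n_0(\delta)$ such that the following holds for all $n\ge n_0$ and all $M$. For any regular training inputs satisfying (1) and any linear rule, the random target satisfies*

$$P\{\mathrm{err}\le\tfrac12-\delta\}\le\frac{12}{\delta}\exp\Big(-\frac{\delta^2M}{4}\Big).$$

Step 3 below borrows the exchangeability argument for leverage scores from [6]. Step 4 is an inequality of Halász type [16], obtained with the replication device of [15] and the use of Theorem 8 made in [20].

**Proof**: Choose $0<\rho<1/2$ whose binary entropy, in natural units, is at most $\delta^2/4$, and let $r=\lceil\rho M\rceil$. Choose an even $Q$, and then $\epsilon$, such that

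$$e^{1/2}\big(8/\sqrt Q\big)^{\rho/10}\le\tfrac18,\qquad (240\,Q/\rho)\,\epsilon^{\rho/120}\le\tfrac18 .\tag{5}$$

These constants depend only on $\delta$. Take $n\ge4/\delta$ large enough for Corollary 6.

*Step 1: one test point per component.* In each component draw a test point, uniformly among those $u_0$ that make the list generic. If $\mathrm{err}\le\frac12-\delta$, the expected fraction of correct predictions is at least $\frac12+\frac34\delta$. That fraction is then at least $\frac12+\frac\delta2$ with probability at least $\delta/4$. It therefore suffices to fix the $M$ test points and prove

$$P\big\{\text{at least }(\tfrac12+\tfrac\delta2)M\text{ predictions are correct}\big\}\le3e^{-\delta^2M/4}.\tag{6}$$

Regard $W_i$ as the vector of its values at the $M$ test points. For a cell $c$ of any component, let $T(c)$ be the sum of $W_i$ over the training points of that component that fall in $c$. Let $J_a$ be this sum for the test cell of component $a$, and let $J$ be the matrix with columns $J_a$. Let $z_a$ be the sign of that cell, which is the true label of the test point. The predictions are

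$$\mathrm{sign}(Jz+v),\qquad v=W_0+\sum_{c\text{ not a test cell}}\sigma_cT(c).$$

The vector $z$ is uniform and independent of $(J,v)$.

*Step 2: reduction to shattering.* Let $\Pi=\{\mathrm{sign}(J\tilde z+v):\tilde z\in\{-1,+1\}^M\}$. If $\Pi$ shatters no set of size $r$, then $|\Pi|\le e^{\delta^2M/4}$ by Theorem 7. By Hoeffding's inequality, $z$ agrees with a given pattern in at least $(\frac12+\frac\delta2)M$ places with probability at most $e^{-\delta^2M/2}$. This case contributes at most $e^{-\delta^2M/4}$ to (6). There are at most $2^M$ sets $H$ of size $r$, so it remains to prove for each of them that

$$P\{\Pi\text{ shatters }H\}\le2\cdot8^{-M}.\tag{7}$$

From now on keep only the rows in $H$, so that $v$ and all $T(c)$ lie in $\mathbb R^r$. Put $U=JJ'$.

Suppose $H$ is shattered and $\theta\ne0$. Choose $z^+$ and $z^-$ that produce the pattern $\mathrm{sign}(\theta)$ and its opposite. Then

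$$\theta'(Jz^++v)\ \ge\ 0\ \ge\ \theta'(Jz^-+v),$$

and at least one inequality is strict. Hence $J'\theta\ne0$ and $\theta'v\le\sqrt M\|J'\theta\|$. The first fact makes $U$ invertible. Taking $\theta=U^{-1}v$ in the second, we see that shattering implies

$$U\text{ is invertible}\quad\text{and}\quad v'U^{-1}v\le M.\tag{8}$$

We will show that $v$ fluctuates in too many directions for this to be likely.

*Step 3: each colour is large in many directions.* Colour the cells of all components as in Corollary 6, and fix a colour. Let $B_a$ be the sum of $T(c)T(c)'$ over the cells of that colour in component $a$, and let $B=\sum_aB_a$. Let $\mathcal B$ be the event that $U$ is invertible and $\mathrm{tr}\,U(U+B)^{-1}>\frac45r$. We claim that

$$P(\mathcal B)\le(120/\rho)\,2^M\epsilon^{r/120}.\tag{9}$$

There are finitely many layouts and colourings. So we can fix $\zeta>0$ such that $\mathrm{tr}\,U(\zeta I+U+B)^{-1}>\frac45r$ throughout $\mathcal B$. For an ordering $a(1),\dots,a(M)$ of the components put

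$$\Sigma_j=\zeta I+\sum_{i\le j}\big(J_{a(i)}J_{a(i)}'+B_{a(i)}\big),\qquad \xi_j=J_{a(j)}'\Sigma_{j-1}^{-1}J_{a(j)},\qquad \eta_j=\mathrm{tr}\,B_{a(j)}\Sigma_{j-1}^{-1}.$$

Call position $j$ *bad* if $\eta_j<\xi_j$.

First fix the ordering. The Euclidean norm defined by $\Sigma_{j-1}^{-1}$ depends only on earlier components. By Corollary 6, position $j$ is bad with conditional probability at most $\epsilon$. Hence

$$P\{\text{at least $r/120$ positions are bad}\}\le2^M\epsilon^{r/120}.\tag{10}$$

Now fix instead an outcome in $\mathcal B$, and take the ordering uniformly at random. Put

$$\phi_j=J_{a(j)}'\Sigma_j^{-1}J_{a(j)},\qquad \psi_j=\mathrm{tr}\,B_{a(j)}\Sigma_j^{-1}.$$

Given the set of the first $j$ components, $a(j)$ is uniform in that set. So $\mathbb E(\phi_j+\psi_j)\le r/j$. Since $\Sigma_j\preceq\Sigma_M$, we also have $\mathbb E\phi_j\ge\frac45r/M$.

The Sherman–Morrison formula gives $\phi_j\le\xi_j/(1+\xi_j)\le1$. From $\Sigma_j\preceq(1+\xi_j+\eta_j)\Sigma_{j-1}$ we get $\psi_j\ge\eta_j/(1+\xi_j+\eta_j)$. Thus $\psi_j\ge\phi_j/2$ unless $j$ is bad, and in all cases

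$$\phi_j+\psi_j\ge\tfrac32\phi_j-\tfrac12\mathbf 1\{j\text{ bad}\}.$$

Taking expectations, each $j\ge0.9M$ is bad with probability at least $2(\frac65-\frac{10}9)r/M\ge r/(6M)$. The expected number of bad positions is therefore at least $r/60$. As this number is at most $M$, it is at least $r/120$ with probability at least $\rho/120$. Averaging (10) over the orderings now proves (9).

By (5), the probability that $\mathcal B$ occurs for some colour is at most $8^{-M}$.

*Step 4: the small ball estimate.* Fix layouts and colours for which $U$ is invertible and $\mathcal B$ fails for every colour. Only the signs $\sigma_c$ remain random. Put $v_c=U^{-1/2}T(c)$.

For each colour, $\mathrm{tr}\,B(U+B)^{-1}\ge r/5$. The eigenvalues $\mu_i$ of $U^{-1/2}BU^{-1/2}$ thus satisfy $\sum_i\mu_i/(1+\mu_i)\ge r/5$, so at least $r/10$ of them are at least $1/9$. In other words, the matrix $V$ whose columns are the $v_c$ of that colour has $r_1\ge r/10$ singular values of size at least $1/3$.

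Let $\theta$ be a standard Gaussian vector. Markov's inequality, the identity $e^{-\|x\|^2/2}=\mathbb Ee^{\mathrm i\langle\theta,x\rangle}$ and Hölder's inequality give

$$P\{v'U^{-1}v\le M\}\le e^{M/2}\,\mathbb E\prod_c|\cos\langle\theta,v_c\rangle|\le e^{M/2}\prod_{\text{colours}}\Big(\mathbb E\prod_{c\text{ of that colour}}\cos^Q\langle\theta,v_c\rangle\Big)^{1/Q}.$$

For one colour, the inner expectation equals $\mathbb Ee^{-\|VX\|^2/2}$, where the coordinates of $X$ are independent sums of $Q$ random signs. Let the rows of $R$ be the top $r_1$ right singular vectors of $V$, so that $\|VX\|\ge\|RX\|/3$. Write the nonzero columns of $R$ as $\sqrt{p_c}\,e_c$ with unit vectors $e_c$. Then $\sum_cp_ce_ce_c'=I$, $\sum_cp_c=r_1$ and $p_c\le1$. With $\theta$ now in $\mathbb R^{r_1}$, Theorem 8 gives

$$\mathbb Ee^{-\|VX\|^2/2}\le\mathbb E\prod_c\cos^Q\Big(\frac{\sqrt{p_c}\,\langle\theta,e_c\rangle}3\Big)\le\prod_c\Big(\mathbb E\,\big|\cos(\sqrt{p_c}\,\chi/3)\big|^{Q/p_c}\Big)^{p_c}.$$

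The last integrand is at most $\exp(-Q\Delta^2/18)$, where $\Delta$ is the distance from $\chi$ to the lattice $(3\pi/\sqrt{p_c})\mathbb Z$. Its integral over the period centred at a lattice point is at most $\sqrt{18\pi/Q}\le8/\sqrt Q$. The maxima of the Gaussian density on these periods sum to less than $1$. So each colour has inner expectation at most $(8/\sqrt Q)^{r_1}$, and by (5),

$$P\{v'U^{-1}v\le M\}\le e^{M/2}\big(8/\sqrt Q\big)^{r/10}\le8^{-M}.$$

Together with (8) and Step 3 this proves (7), and with it the theorem. □

**Remark.** Up to constants, this is the bound for guessing $M$ fair coins without seeing any labels at all.

## 5 Generalization

We can now state the main result. Because it holds for all members of a family at once, it does not matter how a member is chosen.

**Theorem 10** *Fix $0<\delta<1/2$ and $\eta>0$. For every sufficiently large $d$ there are a finite input space with the uniform distribution, a normalised kernel $k_0$, and a distribution over noise-free targets, with the following two properties.*

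1. *Every target has margin at least $d^{-1/2}$ under $k_0$. The hard margin support vector machine with kernel $k_0$ has error at most $\delta$, with probability at least $1-\delta$, from $O((d/\delta)\ln(1/\delta))$ examples.*

2. *Let $m\le\exp((\ln d)^{1.8})$. Let $\mathcal F$ be any family of at most $2^{d^{1-\eta}}$ linear rules, which may depend on the training inputs and on the two distributions. With probability at least $1-\delta$ over the target and the $m$ training inputs,*

$$\min_{\text{rules in }\mathcal F}\ \mathrm{err}\ >\ \tfrac12-\delta .$$

**Proof**: Use Definition 2 with $n=\lceil(\ln d)^{1.9}\rceil$ and $M=\lfloor dn^{-4q}\rfloor$. Since $q\ln n=(\ln d)^{0.95+o(1)}$, we have $M=d^{1-o(1)}$. Lemma 3 gives the margin and shows that there are at most $d$ features. The sample bound is then the standard one for consistent hyperplanes [4].

For the second part, (1) holds for large $d$, and the training inputs are regular with probability $1-o(1)$. They are independent of the target. Given regular inputs, Theorem 9 shows that some rule of $\mathcal F$ has error at most $\frac12-\delta$ with probability at most

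$$2^{d^{1-\eta}}\cdot\frac{12}\delta\,e^{-\delta^2M/4}=o(1).\qquad\square$$

Randomised methods are covered by conditioning on their random choices. By averaging, each such method fails with probability at least $1-\delta$ on some fixed target.

## 6 Algorithms

The exponent in Theorem 10 cannot be improved, and alignment itself attains it. Recall that the empirical alignment of a Gram matrix $K$ with the label vector $y$ is $\hat A=y'Ky/(m\|K\|_F)$ [8]. The next statement is a direct consequence of the perceptron bound [19] and sample compression [18].

**Proposition 11** *Let $k_0$ be a normalised kernel, let the input distribution be arbitrary, and let the target have margin at least $d^{-1/2}$, where $d<m$ is an integer. From the training inputs alone one can list at most $N=2(2m+1)^d$ kernels with the following property. With probability at least $1-\delta$, the Parzen window of any listed kernel of maximal empirical alignment has error at most $\ln(N/\delta)/(m-d)$.*

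**Proof**: List the kernels $g(x)g(z)$, where $g=\pm\,\mathrm{sign}\sum_j\varepsilon_jk_0(x_{i_j},\cdot)$ has at most $d$ terms and $\varepsilon_j=\pm1$. The perceptron stops after at most $d$ updates [19], so some such $g$ fits all the labels. The alignment of $g(x)g(z)$ is $(\frac1m\sum_iy_ig(x_i))^2$. Hence the maximum is $1$, and the Parzen window of a maximiser is whichever of $\pm g$ fits the labels.

Each description of a function $g$ refers to at most $d$ examples, and the other examples are independent of these. So the probability that it fits the labels and has error above $\epsilon$ is at most $e^{-\epsilon(m-d)}$. Sum over the at most $N$ descriptions. □

Thus $O(d\log d)$ bits of kernel choice reach any fixed accuracy on every problem with margin $d^{-1/2}$, while $d^{1-\eta}$ bits may leave the error near $1/2$. Several common procedures fall on the lower side of this threshold.

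**Corollary 12** *On the problem of Theorem 10, with $m\le\exp((\ln d)^{1.8})$, suppose that a kernel is obtained in one of the following ways and then used in a linear rule with all $m$ labels. Then the error exceeds $\frac12-\delta$ with probability at least $1-\delta$.*

1. *By tuning at most $d^{1-2\eta}$ parameters, each stored in at most $d^{\eta}$ bits, by any criterion whatever.*
2. *By an arbitrary computation that reads at most $d^{1-\eta}$ labels, possibly chosen adaptively, and any amount of unlabelled data.*

**Proof**: In the first case there are at most $2^{d^{1-\eta}}$ parameter settings. In the second the computation is a decision tree with at most that many leaves. □

The parameters may be bandwidths, regularisation constants, eigenvalues, the indices and weights of a sparse kernel combination, or the weights of a feature network. The criterion may be alignment, cross-validation, marginal likelihood or the test error itself.

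The second case includes the spectral transduction method of [8], with any base kernel and any reweighting function, when the alignments are measured on at most $d^{1-\eta}$ labels. To be useful on this problem, the first stage must read nearly as many labels as the support vector machine needs to finish the task.

**Remark.** The hard margin support vector machine is itself a linear rule once its support vectors are named, since it is the minimum norm interpolant of their labels. Theorem 10 says that this nonlinear step cannot be replaced by a much shorter message, even if the kernel may be redesigned freely.

## 7 Conclusions

We have located the amount of label-dependent information that a kernel must carry before a closed formula can take the place of margin maximisation. It is $\gamma^{-2\pm o(1)}$ bits, and in the worst case the error passes from nearly $1/2$ to nearly $0$ across this threshold. A kernel can therefore be entirely adequate for a support vector machine while no modest adaptation of it, or of any other kernel, makes the Parzen window or ridge regression useful.

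The result is asymptotic and concerns the worst case, so it is consistent with the gains that alignment brings on particular data sets. It measures the first stage in bits, and does not cover real parameters of unlimited precision. The lower bound on the number of labels is superpolynomial but not exponential. Whether it can be made exponential at constant error remains open.

## References

[1] M.-F. Balcan, A. Blum, and N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 72, 2008.

[2] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376. Springer, 1989.

[3] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

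[5] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[7] C. Cortes, M. Mohri, and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *Journal of Machine Learning Research*, 13, 2012.

[8] N. Cristianini, J. Shawe-Taylor, A. Elisseeff, and J. Kandola. On kernel-target alignment. In *Advances in Neural Information Processing Systems 14*, 2001.

[9] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

[10] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

[11] I. Diakonikolas, D. M. Kane, S. Liu, and T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398, 2025.

[12] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

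[13] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26, 1998.

[14] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49, 1989.

[15] A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*, 31, 2022.

[16] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8, 1977.

[17] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

[18] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[19] A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

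[20] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015.

[21] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

[22] R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 2007.

[23] N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *COLT*, 2006.
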